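# HOW MANY REGENERATIVE CYCLES DOES A BOOTSTRAP QUANTILE NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The endpoints of a percentile bootstrap interval for a steady-state mean are quantiles of a ratio of expectations that depends on $d$ input parameters. We determine, up to logarithmic factors, the worst-case number of independent regenerative cycles needed to estimate such a quantile to accuracy $\varepsilon$. The inputs come from a nonatomic exponential family, and the bootstrap distribution is fixed, with a density bounded above and below on a cube. The simulator is arbitrary, subject to a known bound on the $p$th moment of the cycle size, $p\ge2$, and a lower bound on the mean cycle length. The answer is of order $\varepsilon^{-2}$ when $p>2+d/2$. When $p<2+d/2$ it is polynomially larger, even with likelihood ratios and sequential design. The exponent has four regimes and is always below $18/5$. We also find the optimal exponent for estimating the whole response surface.

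## 1 INTRODUCTION

A simulation model with fitted input distributions inherits their estimation error. The percentile bootstrap accounts for this error by reporting two quantiles of $\eta(\tilde\theta)$, where $\eta$ is the performance measure and $\tilde\theta\in\mathbb R^d$ is a bootstrapped parameter. In a regenerative model, $\eta$ is the expected reward of a cycle divided by its expected length, and both must be estimated by simulation.

He, Song and Feng (2023) reduce this effort by pooling cycles from the $k$ nearest neighbors (kNN) of each parameter. With the best $k$, their Proposition 2 gives accuracy $\varepsilon$ from $O(\varepsilon^{-2-d/2})$ cycles, against their bound of $O(\varepsilon^{-4})$ without pooling. To remove the effect of $d$, they reweight the pooled cycles by likelihood ratios (LR), leaving the resulting quantile error open. He, Feng and Song (2024) develop both estimators for general ratios. LR reuse for input uncertainty appears earlier in Feng and Song (2019).

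The problem is also one of nested simulation. Under density conditions, threshold probabilities cost $O(\varepsilon^{-3})$ by the method of Gordy and Juneja (2010), and $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ by that of Giles and Haji-Ali (2019). Wang, Wang and Zhang (2024) obtain rates that approach the canonical one as the assumed smoothness grows. Gu and Rey (2024) study quantiles of a Lipschitz function evaluated without noise. We know of no earlier lower bound for procedures that observe the inputs of regenerative cycles and may reweight them.

We find the limit of all such procedures when only a $p$th moment of the cycle size is controlled. Under Assumptions 1 and 2 below, the worst-case number of cycles is $\varepsilon^{-\kappa_q}$ up to logarithmic factors, where $s=2p-2$ and

$$
\kappa_q=2+b\,(d+2-s)_+,\qquad
b=\begin{cases}
\dfrac1s, & s\ge d,\\[2mm]
\dfrac{s+1}{s(d+1)}, & 3\le s<d,\\[2mm]
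\dfrac{8}{d(s+3)+s(5-s)}, & s<\min\{3,d\}.
\end{cases}\tag{1}
$$

The corresponding exponent for estimating the function $\eta$ is $\kappa_\eta=2+(d+2-s)_+/s$. Both exponents equal 2 exactly when $p\ge2+d/2$.

The threshold has a simple explanation. The variance of an LR typically grows exponentially with the number of inputs (Glynn 1994), so a cycle with $\ell$ inputs can be reused only within distance $\ell^{-1/2}$. Such cycles contribute variance $\ell^{2-p}$ and must be sampled in $\ell^{d/2}$ separate neighborhoods. The last two cases of (1) arise because a quantile can be located without learning $\eta$ everywhere.

Section 2 formulates the problem and Section 3 presents two estimators. Section 4 proves the upper and lower bounds. Section 5 compares the exponents and discusses their scope.

## 2 PROBLEM STATEMENT

The inputs $Z_1,Z_2,\dots$ of a cycle are i.i.d. random vectors with law
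$$P_\theta(dz)=\exp\{\theta^\top U(z)-L(\theta)\}P_b(dz).$$
Cycles may be run at any $\theta\in\Theta$. We condition on the real-world data, so that $\tilde\theta$ has a fixed, known law $\nu$.

**Assumption 1** The family is minimal and $P_b$ has no atoms. The set $\Theta$ is compact, convex and contained in the interior of the natural parameter space. The law $\nu$ is supported on a closed cube $Q\subset\operatorname{Int}\Theta$, where its density is bounded away from zero and infinity.

After an affine change of parameter, $Q=[0,1]^d$.

A *simulator* consists of a stopping time $S\ge1$ and two functions of $Z_1,\dots,Z_S$: the cycle reward $Y$ and the cycle length $A>0$. We call $T=\max\{S,A,|Y|\}$ the *cycle size*. For fixed $\alpha\in(0,1)$, the targets are
$$\eta(\theta)=\frac{\mathbb E_\theta Y}{\mathbb E_\theta A},\qquad q_\alpha=\inf\{x:\nu(\eta\le x)\ge\alpha\}.$$

**Assumption 2** For known $p\ge2$ and $B\ge2^{p+2}$, we have $\mathbb E_\theta T^p\le B$ and $\mathbb E_\theta A\ge1$ for all $\theta\in\Theta$.

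In particular, $|\eta|\le B$. The restriction on $B$ only leaves room for our examples.

A *procedure* with budget $N$ chooses $\theta_1,\dots,\theta_N\in\Theta$ sequentially and possibly at random. At each one it runs a fresh cycle and observes $(Z_1,\dots,Z_S,Y,A)$. All other computation is free. The standard, kNN and kNN LR estimators are procedures in this sense.

Let $N_q(\varepsilon)$ be the least budget with which some procedure achieves $|\widehat q-q_\alpha|\le\varepsilon$ with probability at least $0.99$ for every simulator satisfying Assumption 2. Define $N_\eta(\varepsilon)$ in the same way, using the error $\|\widehat\eta-\eta\|_{L^2(\nu)}$.

Throughout, $\varepsilon$ is small, $\Lambda=\log(1/\varepsilon)$, and $\tilde O$ hides powers of $\Lambda$. Positive constants $c,C$ depend only on the input family, $\Theta$, $\nu$, $\alpha$, $p$ and $B$. We write $\asymp$ for equality up to such constants. Both the upper and lower bounds use the lengths

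$$
\rho=\varepsilon^b,\qquad
w=\begin{cases}\varepsilon^{1/s}, & s\ge\min\{3,d\},\\ (\varepsilon^2\rho^{3-s})^{1/(s+3)}, & s<\min\{3,d\}.\end{cases}\tag{2}
$$

Substitution of (1) gives

$$\varepsilon^{1/s}\le w\le\rho,\qquad \rho^{d+1}w^{s-1}\ge\varepsilon^2.\tag{3}$$

If $s<d$, the last inequality is an equality and $w/\rho\to0$. If $s\le d+2$, then $\varepsilon^{-\kappa_q}=\rho^{s-2-d}\varepsilon^{-2}$.

## 3 PROPOSED ESTIMATORS

### 3.1 The layered LR estimator

The first estimator lets the pooling distance depend on the cycle size. Let $X$ be $Y$, $A$, or $Y-xA$ with $|x|\le B$. Define
$$X_j=X\,\mathbb 1\{4^j\le T<4^{j+1}\},\qquad g_j(\theta)=\mathbb E_\theta X_j,\qquad g=\sum_{j\ge0}g_j.$$
Partition $Q$ into *level-$j$ cells* of side $2^{-j-j_0}$, where $j_0$ is a large constant. Within each cell, we estimate $g_j$ from cycles run at the center $u$. We divide these cycles into groups, average $X_jW(u;\theta)$ in each group, and take the median of the averages. Here
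$$W(u;\theta)=\exp\Big\{(\theta-u)^\top\sum_{t\le S}U(Z_t)-S\,(L(\theta)-L(u))\Big\}.$$
Summing over finitely many levels estimates $g$. The ratio of the estimates for $X=Y$ and $X=A$ estimates $\eta$. The use of fewer runs per point on finer grids follows the multilevel approach to parametric integration (Heinrich and Sindambiwe 1999).

### 3.2 The scanning estimator

When $s<d$, we locate $q_\alpha$ by bisection. Fix a trial value $x$ and take $X=Y-xA$, so that $g$ has the sign of $\eta-x$.

For $\Delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to 1, let $G_\Delta$ be a layered estimator of $g$ with uniform accuracy $\Delta$. Its sample sizes are given in Section 4.1. Each cell of each $G_\Delta$ has its own cycles, which are run only when that cell is first needed. Define the label $y(\theta)=\mathbb 1\{G_\varepsilon(\theta)\le0\}$. We wish to compare $I=\int y\,d\nu$ with $\alpha$.

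Partition $Q$ into congruent boxes of side $1/\lceil1/\rho\rceil$. Choose one independent uniform *anchor* in each box, as in the stratified rule of Haber (1966), and compute its label. Let $a(\theta)$ be the anchor of the box containing $\theta$.

For $\Delta\ge2\varepsilon$, we predict $y(\theta)$ by a *scan*. Walk along the segment from $\theta$ to $a(\theta)$ in steps of length at most $\varepsilon$. Stop at the first point $\theta'$ where $|G_\Delta(\theta')|>2\Delta$, and set $y_\Delta(\theta)=\mathbb 1\{G_\Delta(\theta')<0\}$. If there is no such point, set $\theta'=a(\theta)$ and $y_\Delta(\theta)=y(a(\theta))$.

Let $\Delta_0>\dots>\Delta_J$ be the consecutive accuracies with $\Delta_0\in[2\rho^s,4\rho^s)$ and $\Delta_J\in[2w^s,4w^s)$. Write $y_k=y_{\Delta_k}$ and $y_{J+1}=y$. We correct the predictions by a multilevel sum (Giles 2008):

$$
\widehat I=\int y_0\,d\nu+\sum_{k=0}^J\frac1{n_k}\sum_{i=1}^{n_k}(y_{k+1}-y_k)(\tilde\theta_{k,i}),\qquad
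n_k=\big\lceil\Lambda^3\rho\,\Delta_k^{1-1/s}\varepsilon^{-2}\big\rceil,\tag{4}
$$

where the $\tilde\theta_{k,i}$ are independent draws from $\nu$.

The bisection starts from $[-B,B]$ and uses fresh samples at each midpoint $x$. It keeps the lower half if $\widehat I\ge\alpha$ and the upper half otherwise. It returns the midpoint once the interval has length at most $\varepsilon$.

## 4 ASYMPTOTIC ANALYSIS

Assumptions 1 and 2 are in force. We use standard properties of exponential families (Brown 1986) and of the Kullback–Leibler (KL) divergence (Tsybakov 2009).

### 4.1 Analysis of the layered LR estimator

**Lemma 1** (i) For every multi-index $\beta$, we have $|\partial^\beta g_j|\le C_\beta2^{-j(s-|\beta|)}$ on $Q$.

(ii) For $\Delta>0$ and $\delta<1/2$, at most $C2^{-j(s-2)}\Delta^{-2}\log(1/\delta)$ cycles suffice to estimate $g_j$ within $\Delta$ throughout a level-$j$ cell, with probability at least $1-\delta$.

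*Proof.* Since $|X|\le CT$, Assumption 2 gives
$$\mathbb E_\theta|X_j|\le C2^{-js},\qquad \mathbb E_\theta X_j^2\le C2^{-j(s-2)}\qquad(\theta\in\Theta).$$
The function $L$ extends holomorphically to a complex neighborhood of $\Theta$. Let $u\in Q$ and $\zeta\in\mathbb C^d$ satisfy $\|\zeta-u\|_\infty\le c_02^{-j}$. For small $c_0$, the point $v=u+2\operatorname{Re}(\zeta-u)$ belongs to $\Theta$, and
$$|W(u;\zeta)|^2=W(u;v)\exp\{S\,[L(v)+L(u)-2\operatorname{Re}L(\zeta)]\}.$$
The linear terms in the bracket cancel, so it is $O(4^{-j})$. Also, $S<4^{j+1}$ whenever $X_j\ne0$. A change of measure and the Cauchy–Schwarz inequality therefore give

$$\mathbb E_u|X_jW(u;\zeta)|^2\le C2^{-j(s-2)},\qquad \mathbb E_u|X_jW(u;\zeta)|\le C\big(\mathbb E_u|X_j|\,\mathbb E_v|X_j|\big)^{1/2}\le C2^{-js}.\tag{5}$$

Thus $\mathbb E_u[X_jW(u;\zeta)]$ is a holomorphic extension of $g_j$ bounded by $C2^{-js}$. Cauchy's estimates prove (i).

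Choose $j_0$ so that each cell lies in the polydisc of radius $c_02^{-j}/2$ about its center. The error of an average of $n$ cycles is holomorphic. By Cauchy's formula, its squared supremum on the cell is at most $4^d$ times its mean square on the torus of radius $c_02^{-j}$. By (5), this has expectation at most $C2^{-j(s-2)}/n$.

Hence a group of $\lceil C2^{-j(s-2)}\Delta^{-2}\rceil$ cycles is uniformly accurate with probability at least $3/4$. Among $C\log(1/\delta)$ groups, a majority are uniformly accurate with probability at least $1-\delta$, and then so is their median. The ceiling only changes the constant unless $\Delta$ exceeds the bound on $|g_j|$ in (i). In that case we use the estimate zero. ∎

We can now specify $G_\Delta$ for $\varepsilon\le\Delta\le1$. Keep the levels with $2^{-js}\ge c\Delta$, so that the omitted terms sum to at most $\Delta/2$ in absolute value. Give each retained cell accuracy $c\Delta/\Lambda$ and failure probability $\varepsilon^{d+1}$. By a union bound, with probability at least $1-\varepsilon$,

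$$\sup_Q|G_\Delta-g|\le\Delta\quad\text{for all }\Delta=\varepsilon,2\varepsilon,4\varepsilon,\dots\le1.\tag{6}$$

Each cell of $G_\Delta$ has side $r\ge c\Delta^{1/s}$ and costs

$$\tilde O(r^{s-2}\Delta^{-2})\ \text{cycles}.\tag{7}$$

**Proposition 1** With a design fixed in advance, the layered estimator achieves $\sup_Q|\widehat\eta-\eta|\le\varepsilon$ with probability at least $0.99$ from $\tilde O(\varepsilon^{-\kappa_\eta})$ cycles. If $s>d+2$, then $O(\varepsilon^{-2})$ cycles suffice. The same bounds hold for $N_q(\varepsilon)$.

*Proof.* Summing (7) over all cells of $G_\varepsilon$ gives $\tilde O(\varepsilon^{-\kappa_\eta})$.

If $s>d+2$, fix $0<a<(s-d-2)/2$. Give level $j$ accuracy $c\varepsilon2^{-aj}$ and failure probability $c2^{-j(d+1)}$ per cell. Only finitely many levels need cycles, and their total cost is at most
$$C\varepsilon^{-2}\sum_j(j+1)2^{-j(s-d-2-2a)}=O(\varepsilon^{-2}).$$

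Apply these estimates to $Y$ and $A$. Since $\mathbb E_\theta A\ge1$ and $|\eta|\le B$, their ratio has uniform error at most $C\varepsilon$, and we rescale $\varepsilon$. Finally, a uniform error of $\varepsilon$ moves any quantile by at most $\varepsilon$. ∎

### 4.2 Analysis of the scanning estimator

By Lemma 1(i), $g$ is continuously differentiable with gradient bounded by $C$. We need two further properties.

**Lemma 2** (i) If $|g|\le\Delta\le1$ on a segment of length $t$ in $Q$, then its derivative along that segment is at most $C\max\{\Delta/t,\Delta^{1-1/s}\}$ in absolute value.

(ii) If $\nu(g\le z)\ge\beta$ and $\nu(g\ge z+\varepsilon)\ge\beta$, then $\nu(z<g<z+\varepsilon)\ge c\beta^2\varepsilon$.

*Proof.* Part (i) is a Landau–Kolmogorov argument. Put $u=\min\{t,\Delta^{1/s}\}$ and $k=\lfloor s\rfloor+1$. The terms $g_j$ with $2^{-j}<u$ sum to a function bounded by $Cu^s\le C\Delta$, with derivative bounded by $Cu^{s-1}\le C\Delta/u$.

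The sum of the other terms is therefore bounded by $C\Delta$ on the segment, and its $k$th derivative is bounded by $Cu^{s-k}$. Its Taylor polynomial of degree $k-1$ at any point is thus bounded by $C\Delta$ on a subsegment of length $u$ containing that point. By equivalence of norms on polynomials, its derivative there is at most $C\Delta/u$.

For (ii), join two independent draws from $\nu$. With probability at least $\beta^2$, the values of $g$ on this segment cross $(z,z+\varepsilon)$. Since $g$ is Lipschitz, a fraction at least $c\varepsilon$ of the segment then lies in $\{z<g<z+\varepsilon\}$. A uniform point on the random segment has density at most $2^d$ times the supremum of the density of $\nu$. The claim follows. ∎

Regard all the $G_\Delta$ as drawn in advance, and condition on a realization satisfying (6). Suppose that $q_\alpha\le x-2\varepsilon$. Since $\mathbb E_\theta A\ge1$, we have $\nu(g\le-2\varepsilon)\ge\alpha$. Define
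$$D=\{y=1,\ g>-2\varepsilon\}\supset\{-2\varepsilon<g<-\varepsilon\},\qquad\gamma=\nu(D).$$
We have no useful upper bound on $\gamma$. The next lemma shows that none is needed, because $\gamma$ controls both the margin of the test and its variance.

**Lemma 3** We have $I-\alpha\ge c(\gamma+\varepsilon)$. Moreover, for $2\varepsilon\le\Delta\le4\rho^s$,
$$\mathbb P\{y_\Delta(\tilde\theta)\ne y(\tilde\theta)\}\le C\gamma\,\rho\,\Delta^{1-1/s}/\varepsilon,$$
where the probability is over the anchors and an independent $\tilde\theta\sim\nu$.

*Proof.* We have $I=\nu(g\le-2\varepsilon)+\gamma\ge\alpha+\gamma$. If $\nu(g\ge-\varepsilon)\ge(1-\alpha)/2$, then Lemma 2(ii) gives $\gamma\ge c\varepsilon$. Otherwise $I\ge(1+\alpha)/2$. This proves the first claim.

Suppose that a scan from $\theta$ stops at $\theta'$ because $|G_\Delta(\theta')|>2\Delta$. Then $g(\theta')$ has the same sign and exceeds $2\varepsilon$ in absolute value, so $\theta'\notin D$ and $y_\Delta(\theta)=y(\theta')$. This equality also holds when the scan uses the anchor's label.

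A wrong prediction therefore means that $y(\theta)\ne y(\theta')$. In that case $t=\|\theta'-\theta\|>0$, and $|g|\le3\Delta+C\varepsilon\le C\Delta$ on $[\theta,\theta']$.

The event that $\theta$ or $a(\theta)$ belongs to $D$ has probability at most $C\gamma$. Outside this event, the endpoint with label 1 has $g\le-2\varepsilon$, while the other has $g>-\varepsilon$. By Lemma 2(i), the length of $[\theta,\theta']\cap D$ is at least
$$c\varepsilon\min\{t/\Delta,\ \Delta^{1/s-1}\}\ge\beta t,\qquad\beta=c'\varepsilon\Delta^{1/s-1}/\rho.$$
Here we used $t\le C\rho$ and $\Delta^{1/s}\le C\rho$.

Fix a vector $v\ne0$. Consider the points from which some segment in direction $v$ has a fraction at least $\beta$ of its length in $D$. The weak-type Hardy–Littlewood maximal inequality, applied on each line parallel to $v$, shows that these points have Lebesgue measure at most $C\gamma/\beta$.

The pair $(\tilde\theta,\,a(\tilde\theta)-\tilde\theta)$ has joint density at most $C\rho^{-d}\mathbb 1\{\|v\|_\infty\le\rho\}$. Integrating over $v$ bounds the remaining error probability by $C\gamma/\beta$. Since $\beta\le C$, this also absorbs the term $C\gamma$. ∎

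**Proposition 2** If $s<d$, then $N_q(\varepsilon)=\tilde O(\varepsilon^{-\kappa_q})$.

*Proof.* Continue to assume (6) and $q_\alpha\le x-2\varepsilon$. Given the anchors, (4) is unbiased for $I$. Lemma 3 yields
$$\mathbb E(\widehat I-I)^2\le\sum_{k=0}^J\frac{C\gamma\rho\Delta_k^{1-1/s}}{\varepsilon n_k}\le\frac{C\gamma\varepsilon}{\Lambda^2}.$$
By Chebyshev's inequality and the margin in Lemma 3, $\mathbb P(\widehat I\le\alpha)\le C\Lambda^{-2}$.

If instead $q_\alpha>x+2\varepsilon$, then $\nu(g\ge2\varepsilon)\ge1-\alpha$. The same argument with $D=\{y=0,\ g<2\varepsilon\}$ gives $\mathbb P(\widehat I\ge\alpha)\le C\Lambda^{-2}$.

There are $O(\Lambda)$ bisection steps. With probability $1-o(1)$, the quantile therefore stays within $2\varepsilon$ of the current interval at every step, and the final error is at most $3\varepsilon$.

It remains to count the cycles in one step, using (7).

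*Coarse cells.* Running all cells of side at least $c\rho$, for every $\Delta$, costs $\tilde O(\rho^{s-2-d}\varepsilon^{-2})$. This includes all of $G_{\Delta_0}$, so $\int y_0\,d\nu$ requires only the anchor labels in addition.

*Labels.* A label needs one further cell at each fine level. Since $s\ge2$, it costs $\tilde O(\rho^{s-2}\varepsilon^{-2})$. We need $O(\rho^{-d})+n_J$ labels, and $n_J=\tilde O(\rho^{-d})$ by the equality in (3).

*Scans.* A scan meets $O(\rho/r)$ cells of side $r\le\rho$. At accuracy $\Delta$ it therefore costs
$$\tilde O\big(\rho\,\Delta^{-2}\max\{\rho^{s-3},\Delta^{(s-3)/s}\}\big).$$
The number of such scans is $\tilde O(\rho\Delta^{1-1/s}\varepsilon^{-2})$. The product decreases in $\Delta$, so $\Delta_J\asymp w^s$ dominates. At that accuracy there are $\tilde O(\rho^{-d})$ scans, and (2) shows that each costs $\tilde O(\rho^{s-2}\varepsilon^{-2})$.

The total is $\tilde O(\rho^{s-2-d}\varepsilon^{-2})$, as claimed. ∎

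### 4.3 Lower bounds

It is convenient to let a simulator use an unobserved random *seed* in each cycle, with a law that does not depend on $\theta$. Call such a simulator *admissible* if $T$ is bounded, $A\ge1$, and $\sup_\Theta\mathbb E_\theta T^p\le2$. We first show that lower bounds for these simulators carry over to our model.

**Lemma 4** If accuracy $\varepsilon$ is attainable with $N$ cycles under Assumption 2, then accuracy $2\varepsilon$ is attainable with $N$ cycles for all admissible seeded simulators. This holds for both targets.

*Proof.* Fix $\theta_0\in\Theta$ and partition the input space into sets $E_1,\dots,E_n$ of equal $P_{\theta_0}$-probability. For some $a>0$, the densities $dP_\theta/dP_{\theta_0}$ are bounded in $L^{1+a}(P_{\theta_0})$ over $\Theta$. Hence $\delta_n=\sup_{\theta,i}P_\theta(E_i)\to0$.

Given an admissible simulator, draw $n$ independent seeds and freeze them. Define a seedless simulator that first reads one extra input, and uses the $i$th seed if that input falls in $E_i$.

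As a function of the frozen seeds, its expected reward at $\theta$ has mean $\mathbb E_\theta Y$ and variance $O(\delta_n)$. These expected rewards are uniformly Lipschitz in $\theta$, since they are means of bounded functions of boundedly many inputs. They therefore converge uniformly on $\Theta$ in probability. The same holds for $A$ and $(T+1)^p$. With probability tending to one, the new simulator satisfies Assumption 2 and its response surface is uniformly within $\varepsilon$ of the original.

Among $N$ cycles, some $E_i$ is hit twice with probability at most $N^2\delta_n$. Until this happens, the observations can be coupled with those of the seeded simulator, each preceded by an unused input. A procedure can generate that input itself. Letting $n\to\infty$ proves the claim. ∎

We next use long cycles to build local features into $\eta$. The mean map $\mu=\nabla L$ is a diffeomorphism onto its image. For $0<r\le1$, put $\ell=\lceil\Lambda^2r^{-2}\rceil$. Let $\bar U,\bar U',\bar U''$ be the averages of $U$ over three consecutive groups of $\ell$ inputs. Bernstein's inequality gives

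$$\sup_{\theta\in\Theta}\mathbb P_\theta(\|\bar U-\mu(\theta)\|>r)\le2d\,e^{-c\Lambda^2}.\tag{8}$$

We call a quantity *negligible* if it is uniformly $O(\varepsilon^k)$ for every $k$, as in (8).

Put $\lambda=\Lambda^{-2p-1}$. A *block* of scale $r$ is a function $f$ of the first $3\ell$ inputs with $|f|\le\lambda r^s$.

**Lemma 5** For any list of $O(\Lambda)$ blocks $(r,f)$, there is an admissible simulator with $\mathbb E_\theta Y=\sum\mathbb E_\theta f$. Its mean length is a constant $\bar a\in[1,2]$ that depends only on the scales. For two lists with the same scales, the KL divergence between single cycles at $\theta$ is at most

$$\lambda^{-1}\sum r^{2-s}\,\mathbb E_\theta(f-f')^2.\tag{9}$$

*Proof.* Select each block with probability $\pi=\Lambda^{-2}\ell^{-p}$. If it is selected, set $S=A=3\ell$, and let $Y=\pm\ell$ with conditional probabilities $(1\pm f/(\pi\ell))/2$ given the inputs. This is valid because $\pi\ell\asymp\Lambda^{-2p}r^s$, so that $|f|/(\pi\ell)\le1/2$. If no block is selected, set $S=A=1$ and $Y=0$.

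The means are as stated, and $\mathbb E_\theta T^p\le1+O(1/\Lambda)$. Each block contributes at most $C\,\mathbb E_\theta(f-f')^2/(\pi\ell^2)$ to the divergence. Since $1/(\pi\ell^2)\le C\Lambda^{2p-2}r^{2-s}$, (9) follows. ∎

This proof remains valid if the selected block is revealed to the procedure, and we reveal it from now on.

Fix a closed cube $R\subset\mu(\operatorname{Int}Q)$. Divide it into $M\asymp\rho^{-d}$ congruent cubes $R_i$, with centers $z_i$ and side between $20\rho$ and $40\rho$. Each cube is *active* independently with probability $\phi\le1/2$. An active cube carries a ball $O_i$ with center $z_i$ and independently chosen radius $\xi_i\in[\rho,2\rho]$. For an inactive cube, $\xi_i=0$ and $O_i$ is empty. Put
$$h=\lambda^2\varepsilon,\qquad\tau=\varepsilon w^{1-s}/\Lambda\le w/\Lambda.$$
The *shell* of an active ball is the set of points within $\tau$ of its boundary. The next lemma raises the response surface on the balls while revealing little about which cubes are active.

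**Lemma 6** There are a law for the active radii and lists of $O(\Lambda)$ blocks indexed by $\xi$, with scales independent of $\xi$, that have the following properties. Write $H_\xi(\theta)=\sum\mathbb E_\theta f$.

(i) Suppose that $\mu(\theta)$ lies in no shell. Then $H_\xi(\theta)\ge4h$ if $\mu(\theta)\in\bigcup O_i$, and $H_\xi(\theta)\le h$ otherwise. Also, $H_\xi(\theta)\ge-9h$ when $\mu(\theta)$ is at least a fixed positive distance from $R$.

(ii) Each block depends on $\xi$ only through the state of the cube containing $\bar U$, if there is one.

(iii) Change $\xi_i$ from zero to an active radius, keeping the other states fixed. The divergence (9), averaged over that radius, is at most a function $k_i(\theta)$ that does not depend on the other states, and
$$\sup_{\theta\in\Theta}\sum_ik_i(\theta)=o(\varepsilon^2\rho^{2-s}).$$

*Proof.* **Case $s\ge\min\{3,d\}$.** Here $\tau=\varepsilon^{1/s}/\Lambda$. Give every active ball radius $\rho$, and use the two blocks

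$$
\begin{aligned}
f&=6h\,\mathbb 1\{\|\bar U-z_i\|\le3\rho\text{ for some active }i\}&&\text{at scale }\rho,\\
f&=-8h\,\mathbb 1\{\|\bar U-z_i\|>\rho\text{ for every }i\}&&\text{at scale }\tau.
\end{aligned}\tag{10}
$$

Their sizes are permitted because $8h\le\lambda\tau^s$. By (8), the following statements hold up to negligible errors. Inside an active ball and outside its shell, $H_\xi=6h$. Within $\rho+\tau$ of an inactive center, $H_\xi\le0$. Farther than $\rho+\tau$ from every center, $H_\xi\le-2h$. Since $H_\xi\ge-8h$ everywhere, (i) follows.

Property (ii) is immediate. Only the first block depends on $\xi$, so (iii) holds with $k_i(\theta)=36\lambda^{-1}h^2\rho^{2-s}\mathbb P_\theta(\bar U\in R_i)$.

**Case $s<\min\{3,d\}$.** We now give each active ball a steeper edge and hide the position of that edge. Let the radius be uniform on $[\rho,2\rho]$. Use the scales $r=w,2w,4w,\dots$ not exceeding $\rho/10$. Set $a_r=5h$ for $r>w$, and $a_w=5hw/\tau=5\lambda^2\Lambda w^s$.

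Write $\delta_i(z)=|\xi_i-\|z-z_i\||$ for the distance to the $i$th sphere. The statistic
$$\Psi_i=\xi_i^2-(\bar U'-z_i)^\top(\bar U''-z_i)$$
is independent of $\bar U$ and has mean $\psi_i=\xi_i^2-\|\mu(\theta)-z_i\|^2$. At scale $r$, use
$$f=a_r\sum_{i\text{ active}}\mathbb 1\{\delta_i(\bar U)\le50r\}\operatorname{clip}\Big(\frac{\Psi_i}{\rho r}\Big),$$
where clip truncates to $[-600,600]$. The $i$th indicator forces $\|\bar U-z_i\|\le7\rho$. Thus (ii) holds, and $|f|\le600a_r\le\lambda r^s$.

If this indicator equals one and all three averages are within $r$ of $\mu(\theta)$, then $|\psi_i|\le510\rho r$ and $|\Psi_i-\psi_i|\le17\rho r$. The truncation then has no effect. By (8) and the Cauchy–Schwarz inequality, up to a negligible error,

$$H_\xi(\theta)=\sum_r\sum_{i\text{ active}}a_r\,\mathbb P_\theta\{\delta_i(\bar U)\le50r\}\,\frac{\psi_i}{\rho r}.\tag{11}$$

Outside the balls every term is nonpositive. At a fixed distance from $R$ every term is negligible.

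Inside $O_i$, the terms from other cubes are negligible and those from cube $i$ are nonnegative. With $\delta=\delta_i(\mu(\theta))\le2\rho$, we have $\psi_i\ge\rho\delta$. If $\delta\ge w$, some scale satisfies $r\le\delta\le40r$, and its term is at least $(1-o(1))5h$. If $\tau\le\delta<w$, the term at scale $w$ is at least $(1-o(1))a_w\tau/w=(1-o(1))5h$. This proves (i).

For fixed $\bar U$, a uniform radius satisfies $\delta_i(\bar U)\le50r$ with probability at most $(100r/\rho)\mathbb 1\{\bar U\in R_i\}$. Hence (9) gives
$$\sum_ik_i(\theta)\le\frac{C}{\lambda\rho}\sum_ra_r^2r^{3-s}\le\frac{C\lambda^3\Lambda^2}{\rho}\big(\varepsilon^2\rho^{3-s}+w^{s+3}\big).$$
The last two terms are equal by (2), which proves (iii). ∎

Let $\mathcal D$ be everything the procedure observes, including its own randomization. Let $t_i$ be the total variation distance between the laws of $\mathcal D$ given that cube $i$ is inactive and given that it is active. We allow additional blocks that do not depend on $\xi$.

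**Lemma 7** The states $\xi_i$ are independent given $\mathcal D$. If $N\le\rho^{s-2-d}\varepsilon^{-2}$, then $M^{-1}\sum_it_i\to0$, uniformly over procedures.

*Proof.* By Lemma 6(ii), the likelihood of each observed cycle involves at most one state. The rule for choosing the next parameter involves none. Since the prior is a product, so is the posterior.

By convexity and the chain rule, the KL divergence from the inactive law to the active law is at most
$$\mathbb E\Big[\sum_{n\le N}k_i(\theta_n)\,\Big|\,\xi_i=0\Big]\le2\,\mathbb E\sum_{n\le N}k_i(\theta_n).$$
Averaging over the active radius is valid here because the design under $\xi_i=0$ does not depend on that radius. By Lemma 6(iii), these divergences sum to $o(M)$. Pinsker's inequality and the Cauchy–Schwarz inequality finish the proof. ∎

We now arrange for the quantile to depend on a small fluctuation in the total mass of the balls. The resulting problem resembles estimating the fraction of biased coins in a population, for which Lee and Valiant (2021) prove adaptive lower bounds. A posterior variance calculation suffices in our setting.

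**Proposition 3** If $s<d+2$, then $N_q(\varepsilon)\ge\varepsilon^{-\kappa_q}\Lambda^{-C}$.

*Proof.* **Step 1: fluctuation of the mass.** Put $K=\rho^2/(\Lambda\tau^2)\ge\Lambda$ and $\phi=K/M$. If $s\ge d$, then $\phi\asymp\Lambda\rho^d$. If $s<d$, the equality in (3) gives $\phi\asymp\Lambda\rho w^{s-1}$. In both cases $\phi\to0$.

Let $V_i=\nu(\mu^{-1}O_i)$, $V=\sum_iV_i$ and $\sigma^2=\operatorname{Var}V$. An active ball has $V_i\asymp\rho^d$. By (3) and the definition of $K$,

$$\sigma\asymp\sqrt K\rho^d\ge\varepsilon,\qquad K\rho^{d-1}\tau\le C\sigma/\sqrt\Lambda.\tag{12}$$

The variable $\Xi=(V-\mathbb EV)/\sigma$ has $\mathbb E\Xi^4\le3+C/K\le4$. Hölder's inequality then gives $\mathbb E|\Xi|\ge1/2$.

**Step 2: making the quantile follow $\Xi$.** Let $m(\theta)=\mathbb E_\theta\tanh U_1(Z)$, where $U_1$ is the first coordinate of $U$. On $Q$,
$$\partial_1m=\operatorname{Cov}_\theta(\tanh U_1,U_1)\ge c,$$
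so $m(\tilde\theta)$ has a bounded density.

Choose $x_0$ with $\nu(m\le x_0)=\alpha$, and take the fixed cube $R$ inside $\mu(\operatorname{Int}Q\cap\{m<x_0\})$. Its distance from the compact set $F=\mu(Q\cap\{m\ge x_0\})$ is at least $3r_0$ for a constant $r_0\in(0,1]$. Since $\mathbb EV\asymp\phi\to0$, we can choose $x_1>x_0$ with $\nu(m\le x_1)=\alpha+\mathbb EV$.

Add to the blocks of Lemma 6 the following block of scale $r_0$:
$$f=c_1\lambda\,\mathbb 1\{\operatorname{dist}(\bar U,F)\le r_0\}\,(\tanh U_1(Z_{\ell+1})-x_1)-2h,\qquad c_1=r_0^s/4.$$
Lemma 5 gives a simulator with
$$\bar a\,\eta=H_\xi-2h+c_1\lambda\,\chi\,(m-x_1),$$
where $0\le\chi(\theta)\le1$. By (8), $\chi\ge1/2$ on $Q\cap\{m\ge x_0\}$, and $\chi$ is negligible on $\mu^{-1}R$.

Remove from $Q$ the preimages of the shells and the strip $\{x_1<m<x_1+Ch/\lambda\}$, with $C$ large. Let $\Gamma$ be the $\nu$-mass removed. By (12),
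$$\mathbb E\Gamma\le C(K\rho^{d-1}\tau+\lambda\varepsilon)=o(\sigma).$$
On the rest of $Q$, Lemma 6(i) gives $\eta\ge h/2$ if $m>x_1$ or $\mu\in\bigcup O_i$, and $\eta\le-h/2$ otherwise. The first two sets are disjoint, so
$$\nu(\eta\le-h/2)\ge\alpha-\sigma\Xi-\Gamma,\qquad\nu(\eta<h/2)\le\alpha-\sigma\Xi+\Gamma.$$
Whenever $|\Xi|>\Gamma/\sigma$, it follows that $|q_\alpha|\ge h/2$ and that $q_\alpha$ has the sign of $\Xi$.

**Step 3: the observations do not predict $\Xi$.** Suppose that $N\le\rho^{s-2-d}\varepsilon^{-2}$. Let $\pi_i=\mathbb P(\xi_i\ne0\mid\mathcal D)$. Then
$$\mathbb E\pi_i^2=\phi\,\mathbb E[\pi_i\mid\xi_i\ne0]\le\phi\big(\mathbb E[\pi_i\mid\xi_i=0]+t_i\big)\le\phi(2\phi+t_i).$$
The $V_i$ are independent both before and after conditioning on $\mathcal D$. The law of total variance and Lemma 7 therefore give

$$\operatorname{Var}\mathbb E[V\mid\mathcal D]=\sum_i\operatorname{Var}\mathbb E[V_i\mid\mathcal D]\le C\rho^{2d}\sum_i\mathbb E\pi_i^2=o(\sigma^2).\tag{13}$$

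Suppose that some procedure has error at most $h/4$ with probability at least $0.99$ on each of these simulators. By Step 2 and the Cauchy–Schwarz inequality,
$$\mathbb E[\Xi\operatorname{sign}\widehat q\,]\ge\mathbb E|\Xi|-2\,\mathbb E\Gamma/\sigma-2\sqrt{0.01}\ge0.3-o(1).$$
But $\widehat q$ is a function of $\mathcal D$, so (13) makes the left side $o(1)$. This is a contradiction.

Lemma 4 now gives $N_q(\lambda^2\varepsilon/8)>\varepsilon^{-\kappa_q}$ for all small $\varepsilon$. Changing the accuracy variable proves the proposition. ∎

**Theorem 1** Under Assumptions 1 and 2, for every $d\ge1$ and $\alpha\in(0,1)$ there is a constant $C$ such that, for all small $\varepsilon$,
$$\Lambda^{-C}\varepsilon^{-\kappa_q}\le N_q(\varepsilon)\le\Lambda^C\varepsilon^{-\kappa_q},\qquad
\Lambda^{-C}\varepsilon^{-\kappa_\eta}\le N_\eta(\varepsilon)\le\Lambda^C\varepsilon^{-\kappa_\eta}.$$
If $p>2+d/2$, then $N_q(\varepsilon)\asymp N_\eta(\varepsilon)\asymp\varepsilon^{-2}$.

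*Proof.* Propositions 1 and 2 give the upper bounds, since $\kappa_q=\kappa_\eta$ when $s\ge d$.

Both budgets are at least $c\varepsilon^{-2}$. To see this, take $S=A=1$ and let the seed determine $Y=\pm1$ with mean either $3\varepsilon$ or $-3\varepsilon$. The KL divergence per cycle is $O(\varepsilon^2)$, and accuracy $2\varepsilon$ distinguishes the two simulators. Pinsker's inequality and Lemma 4 give the bound.

In view of Proposition 3, only the lower bound on $N_\eta$ for $s<d+2$ remains. We use Assouad's method (Tsybakov 2009). Replace $\rho$ by $\varepsilon^{1/s}$, take $\phi=1/2$, and use only the first block in (10). Properties (ii) and (iii) of Lemma 6 still hold, and hence so does Lemma 7. With $N\le\varepsilon^{-\kappa_\eta}$, any classification of the cubes makes on average at least $\sum_i(1-t_i)/2=(1/2-o(1))M$ mistakes.

On $\{\|\mu(\theta)-z_i\|\le\rho\}$, we have $\eta=(6h/\bar a)\mathbb 1\{i\text{ active}\}$ up to a negligible error. Declare cube $i$ active if the $\nu$-average of $\widehat\eta$ on this set exceeds $3h/\bar a$. Each mistake contributes at least $ch^2/M$ to $\|\widehat\eta-\eta\|^2_{L^2(\nu)}$.

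For small $c'$, accuracy $c'h$ with probability $0.99$ would therefore give at most $0.11M$ mistakes on average. This is a contradiction, and Lemma 4 completes the proof. ∎

## 5 COMPARISON OF THE RATES

Table 1 compares Theorem 1 with the better of the two quantile bounds in He, Song and Feng (2023). Their bounds concern a fixed simulator under smoothness and density assumptions, so the table compares exponents obtained under different hypotheses.

Table 1: Exponents of $1/\varepsilon$ in the number of cycles. The last three columns show $\kappa_q$, with $\kappa_\eta$ in parentheses.

| $d$ | $\min\{4,\,2+d/2\}$ | $p=2$ | $p=3$ | $p=4$ |
|---|---|---|---|---|
| 1 | 2.5 | 2.5 (2.5) | 2 (2) | 2 (2) |
| 2 | 3 | 3 (3) | 2 (2) | 2 (2) |
| 4 | 4 | 3.23 (4) | 2.5 (2.5) | 2 (2) |
| 10 | 4 | 3.43 (7) | 2.91 (4) | 2.64 (3) |

By (1), $\kappa_q\le2+d/2$, with equality exactly when $p=2$ and $d\le2$. In those two cases, neither likelihood ratios nor sequential design can improve the kNN exponent uniformly under Assumption 2. In every other case the optimal exponent is strictly below both earlier ones. It is always less than $18/5$, and it tends to $18/5$ when $p=2$ and $d\to\infty$. In contrast, $\kappa_\eta$ grows linearly in $d$ for each fixed $p$.

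These conclusions are worst-case statements. The examples in Proposition 3 place substantial bootstrap mass close to the quantile. They therefore do not contradict the faster rates available under a uniform density bound, such as that of Giles and Haji-Ali (2019). Our model also holds the real-world data fixed, counts cycles rather than arithmetic, and excludes splitting or replaying a cycle. We have not determined the logarithmic factors when $p\le2+d/2$.
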